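# Quasi interiors in nonseparable spaces: A converse to partially finite duality, and sets with empty quas relative interior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two restrictions on size in the duality theory of Borwein and Lewis: the constraint space is finite-dimensional, and quasi relative interior points are only guaranteed under separability. We show that every infinite-dimensional Fréchet space contains a closed convex set with a quasi interior point but no interior point. For symmetric sets in Banach spaces this assertion is the separable quotient problem, now known to be undecidable given the consistency of a measurable cardinal. We deduce that a closed convex constraint set with nonempty quasi relative interior supports the duality theorem exactly when it has interior in a closed affine subspace of finite codimension. We also show that a Banach space of density at least $\aleph_3$ with weak\* fragmentable dual ball contains a nonempty closed convex set with empty quasi relative interior.

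*AMS Subject Classifications:* Primary 90C25, 46N10; Secondary 52A07, 46B26.

*Key words:* Convex programming, duality, constraint qualification, quasi relative interior, separable quotient, support set.

## 1. Introduction

A constraint qualification is useful when it is easy to check and is actually met in practice. Borwein and Lewis (1992) obtained one of this kind by replacing the interior point in Slater's condition with a point of the quasi relative interior. Their theory rests on two theorems. Such a point yields a Lagrange multiplier when the constraint map has finite-dimensional range, and such points exist in every nonempty closed convex subset of a separable Fréchet space. We ask how far each restriction is necessary.

Our problems have the form

$$\text{(P)}\qquad \inf\{f(x)\mid Ax\in D,\ x\in C\},$$

where $C\subset X$ and $D\subset Y$ are convex, $f:C\to\mathbb R$ is convex, and $A:X\to Y$ is continuous and linear. Borwein and Lewis showed that dual attainment can fail for $Y=\ell_2$ (their Example 4.10). In that example $A$ is onto, and the feasible point lies on no supporting hyperplane of $C$. To build such an example in an arbitrary space $Y$, we need a closed convex set which generates a dense cone other than $Y$.

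The usual construction pulls back a compact symmetric set from a separable quotient of $Y$. A symmetric set of this kind exists in a Banach space exactly when the space has an infinite-dimensional separable quotient (Saxon and Wilansky, 1977). It has recently been shown that such a quotient need not exist, the question being undecidable if a measurable cardinal is consistent (OpenAI, 2026; see also Argyros, 2026). One might therefore expect the finite-dimensional duality theorem to hold, consistently, in some infinite-dimensional space.

We shall see that this happens for symmetric problems only. Once symmetry is dropped, the required set exists in every infinite-dimensional Fréchet space, with no set-theoretic assumption. The proof divides according to the Grothendieck property. One half uses classical facts. The other is close to Polyrakis and Xanthos (2011), who characterized non-Grothendieck spaces by means of cones. The new point is that the two halves together cover all Banach spaces, and so settle the duality question.

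The necessity of separability is a problem of Rolewicz (1978). Its answer is independent of the usual axioms (Todorcevic, 2006; Koszmider, 2009). A nonempty closed convex set with empty quasi relative interior does exist if the space has an uncountable biorthogonal system (Lazar, 1981; Borwein and Vanderwerff, 1996). It also exists in any space $C(K)$ of density greater than $\aleph_1$ (Todorcevic, 2006). Koszmider (2011, Question 2.5) asked whether a Banach space of density greater than $\aleph_2$ can lack uncountable biorthogonal systems. We show that it cannot if its dual ball is weak\* fragmentable, for instance if it has a Gateaux smooth norm. This is a partial answer: we have not been able to treat arbitrary Banach spaces.

The paper is arranged as follows. Section 2 constructs the dense cones, and Section 3 derives the converse of the duality theorem. Section 4 introduces a selection property of compact spaces, which we use in Section 5 to produce sets with empty quasi relative interior.

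All vector spaces are real. We refer to Borwein and Lewis (1992) as BL.

## 2. Quasi interiors and dense cones

For a convex set $C$ in a locally convex space $Y$, write $\mathbb PC=\{\lambda x\mid \lambda\ge0,\ x\in C\}$.

**Definition 2.1.** A point $x\in C$ lies in the *quasi relative interior* $\operatorname{qri}C$ if $\operatorname{cl}\mathbb P(C-x)$ is a subspace. It lies in the *quasi interior* $\operatorname{qi}C$ if this subspace is $Y$. We write $\operatorname{ri}C$ for the interior of $C$ in its closed affine hull.

If $\operatorname{int}C\ne\emptyset$ then $\operatorname{qri}C=\operatorname{int}C$ (BL, Corollary 2.14). The points of $C\setminus\operatorname{qri}C$ are those at which some continuous linear functional, nonconstant on $C$, attains its minimum over $C$ (BL, Proposition 2.16).

A Banach space is *Grothendieck* if every weak\* null sequence in its dual is weakly null. The first lemma shows that any other space has an operator into $c_0$ which, for the purpose of solving inequalities, is as good as a surjection.

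**Lemma 2.2.** *Suppose the Banach space $Y$ is not Grothendieck. Then there is a continuous linear map $T:Y\to c_0$ such that for each $a\in c_0$ there exists $y\in Y$ with $Ty\ge a$ and $\|y\|\le2\|a\|$.*

**Proof.** Take a weak\* null sequence $(\phi_n)$ in $Y^*$ which is not weakly null. After passing to a subsequence and scaling, there is a norm-one $\Phi\in Y^{**}$ with $\Phi(\phi_n)\ge1$ for all $n$. Define $Ty=(\phi_n(y))$. Let $B$ be the unit ball of $Y$, and put $G=TB-(c_0)_+$.

If $c\in\ell_1$ is bounded above on $G$ then $c\ge0$, and

$$\sup_{g\in G}\langle g,c\rangle=\Big\|\sum_n c_n\phi_n\Big\|\ge\Phi\Big(\sum_n c_n\phi_n\Big)\ge\|c\|_1 .$$

By separation, $\operatorname{cl}G$ contains the unit ball of $c_0$. Thus for each $a\in c_0$ there exists $y$ with $\|y\|\le\|a\|$ and $\|(a-Ty)^+\|\le\frac12\|a\|$.

Starting from $a_0=a$, choose $y_k$ in this way for $a_{k-1}$, and put $a_k=(a_{k-1}-Ty_k)^+$. By induction $a-T(y_1+\dots+y_k)\le a_k$ and $\|a_k\|\le2^{-k}\|a\|$. The vector $y=\sum_ky_k$ has the required properties. □

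The next result is known, and we include the argument for completeness.

**Lemma 2.3.** *A nonreflexive Grothendieck space $Y$ has $\ell_2$ as a quotient.*

**Proof.** A weakly Cauchy sequence in $Y^*$ is weak\* convergent, and hence weakly convergent. Since $Y^*$ is not reflexive, Rosenthal's theorem shows that it contains a copy of $\ell_1$. By the Schur and Grothendieck properties, no normalized sequence in this copy is weak\* null.

Hagler and Johnson (1977) proved that $Y$ contains $\ell_1$ whenever $Y^*$ has an infinite-dimensional closed subspace with no normalized weak\* null sequence. So $Y$ contains $\ell_1$. A quotient map $\ell_1\to\ell_2$ is 2-summing, by Grothendieck's theorem, and therefore extends to $Y$ (Diestel, Jarchow and Tonge, 1995). □

**Theorem 2.4.** *Every nonreflexive Banach space $Y$ contains a closed convex cone $K$ with $K-K=Y$, $\operatorname{int}K=\emptyset$ and $\operatorname{qi}K\ne\emptyset$.*

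**Proof.** By Lemmas 2.2 and 2.3 and the open mapping theorem, there are $Z\in\{c_0,\ell_2\}$, a continuous linear map $T:Y\to Z$ and $\rho>0$ with the following property: each $a\in Z$ satisfies $a\le Tu$ for some $u$ with $\|u\|\le\rho\|a\|$. Put $K=T^{-1}(Z_+)$.

Given $y\in Y$, choose $u$ with $Tu\ge(Ty)^-$. Then $u$ and $y+u$ lie in $K$, so $K-K=Y$.

Suppose $x+\varepsilon B\subset K$ for some $\varepsilon>0$. For each $n$ there exists $u$ with $\|u\|\le\rho$ and $(Tu)_n\ge1$. Since $x-(\varepsilon/\rho)u\in K$, we obtain $(Tx)_n\ge\varepsilon/\rho$ for all $n$. This is impossible, so $\operatorname{int}K=\emptyset$.

Finally, choose $e$ with $(Te)_n\ge2^{-n}$ for all $n$, and let $y\in Y$. Let $a^m$ be $(Ty)^-$ with its first $m$ coordinates replaced by zero. Then $\|a^m\|\to0$, so there exist $u_m\to0$ with $Tu_m\ge a^m$. Only finitely many coordinates of $T(y+u_m)$ are negative, so $y+u_m+\lambda e\in K$ for large $\lambda$. Hence $y+u_m\in\mathbb P(K-e)$, and it follows that $e\in\operatorname{qi}K$. □

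We now come to the main result of this section.

**Theorem 2.5.** *Every infinite-dimensional Fréchet space $Y$ contains a closed convex set $S$ with $0\in\operatorname{qi}S$ and $\mathbb PS\ne Y$. In particular, $\operatorname{int}S=\emptyset$.*

**Proof.** If $Y$ is a nonreflexive Banach space, take $S=K-e$ from Theorem 2.4. By Baire's theorem $\mathbb PS\neq Y$.

In all other cases there is a continuous linear surjection $Q$ of $Y$ onto an infinite-dimensional separable Fréchet space $Z$. If $Y$ is reflexive, divide by the annihilator of an infinite-dimensional separable subspace of $Y^*$. If $Y$ is not normable, it has $\mathbb R^{\mathbb N}$ as a quotient (Eidelheit, 1936).

Let $S_0$ be the closed absolutely convex hull of a null sequence with dense span in $Z$. Then $\mathbb PS_0$ is dense. Since $S_0$ is compact, Baire's theorem gives $\mathbb PS_0\ne Z$. As $Q$ is open, $S=Q^{-1}S_0$ has the required properties.

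Lastly, if $S$ had interior then $0\in\operatorname{qri}S=\operatorname{int}S$, and so $\mathbb PS=Y$. □

Several basic facts of convex analysis in $\mathbb R^n$ therefore characterize finite dimensions.

**Corollary 2.6.** *For a Fréchet space $Y$ the following are equivalent.*

(i) *$Y$ is finite-dimensional.*

(ii) *Each boundary point of a closed convex set maximizes some nonzero continuous linear functional over the set.*

(iii) *Any two disjoint nonempty closed convex sets can be separated by a nonzero continuous linear functional.*

(iv) *Each lower semicontinuous convex function $Y\to\,]-\infty,\infty]$ with dense domain is finite everywhere.*

(v) *Each proper lower semicontinuous convex function is subdifferentiable throughout the quasi interior of its domain.*

**Proof.** That (i) implies the rest is standard (Rockafellar, 1970). Suppose $Y$ is infinite-dimensional, and take $S$ from Theorem 2.5. The point $0\in S$ violates (ii). The gauge $p$ of $S$ is lower semicontinuous and sublinear with domain $\mathbb PS$, so it violates (iv).

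For (v), pick $d$ with $-d\notin\mathbb PS$, and define

$$g(y)=\inf\{-t\mid y-td\in S,\ 0\le t\le1\}.$$

This function is convex, and it is lower semicontinuous by the compactness of $[0,1]$. We have $g(0)=0$, $g\le0$ on $S$, and $g(d)=-1$. A subgradient at $0$ would be nonpositive on $S$, and hence zero, which contradicts $g(d)<g(0)$.

For (iii), write $Y=Y_0\oplus\mathbb R$ and construct $S$, $p$ and $d$ in $Y_0$. The cone $\operatorname{epi}p$ and the line $\{-d\}\times\mathbb R$ are disjoint. Their difference $(\mathbb PS+d)\times\mathbb R$ is dense, so they cannot be separated. □

## 3. The converse of the duality theorem

The dual of (P) is

$$\text{(DP)}\qquad \sup_{\lambda\in Y^*}\Big\{\inf_{x\in C}\big(f(x)-\lambda(Ax)\big)+\inf_{y\in D}\lambda(y)\Big\}.$$

Its value never exceeds that of (P). We use the constraint qualification

$$\text{(CQ)}\qquad A\text{ is onto, and }A\hat x\in\operatorname{qri}D\text{ for some }\hat x\in\operatorname{qi}C.$$

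Surjectivity and the use of $\operatorname{qi}C$ ensure that the problem really involves all of $Y$. Without them one could simply place a counterexample inside a separable subspace.

**Theorem 3.1.** *Let $Y$ be a Fréchet space, and let $D\subset Y$ be closed and convex with $\operatorname{qri}D\ne\emptyset$. The following are equivalent.*

(i) *The closed affine hull of $D$ has finite codimension, and $\operatorname{ri}D\ne\emptyset$.*

(ii) *For every locally convex $X$ and all $f$, $C$, $A$ satisfying* (CQ), *the values of* (P) *and* (DP) *are equal, with dual attainment.*

(iii) *The two values are equal whenever $X=Y\times\mathbb R^2$, $f$ is continuous and linear, $C$ is closed, and* (CQ) *holds.*

*If* (i) *fails, then every duality gap $\gamma\in\,]0,\infty]$ occurs for a problem of the kind in* (iii).

**Proof.** (i)⇒(ii). This is a variant of the argument in BL, Section 4 (cf. Joly and Laurent, 1971). By translation assume $\hat x=0$. Let $V$ be the closed span of $D$, and let $\pi:Y\to Y/V$ be the quotient map. Since $0\in\operatorname{qri}D$ and $\operatorname{ri}D\neq\emptyset$, the set $D$ is a neighbourhood of $0$ in $V$.

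The convex set $\pi AC$ generates a dense cone in the finite-dimensional space $Y/V$, so it is a neighbourhood of $0$. Choose a basis $(b_k)$ of $Y/V$ and points $x_k^\pm\in C$ with $\pi Ax_k^\pm=\pm b_k$. For $y\in Y$ with $\pi y=\sum_k t_kb_k$, put

$$x(y)=\sum_k\big(t_k^+x_k^++t_k^-x_k^-\big).$$

For all $y$ near $0$, the point $x(y)$ lies in the convex hull of $0$ and the points $x_k^\pm$. Moreover $Ax(y)-y$ lies in $V$ and is near $0$, so it lies in $D$. Hence the convex value function

$$v(y)=\inf\{f(x)\mid x\in C,\ Ax-y\in D\}$$

is bounded above near $0$.

If $v(0)=-\infty$ there is nothing to prove. Otherwise $v$ is continuous at $0$ and has a subgradient $\lambda$ there. For all $x\in C$ and $y\in D$ we then have $f(x)\ge v(Ax-y)\ge v(0)+\lambda(Ax-y)$. Thus $\lambda$ attains the value $v(0)$ in (DP).

(ii)⇒(iii) is immediate.

Suppose now that (i) fails. By translation assume $0\in\operatorname{qri}D$, so that $V=\operatorname{cl}\mathbb PD$ is the closed affine hull of $D$. We claim that there are a closed convex set $S\subset Y$ and a vector $d$ with

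$$0\in\operatorname{qi}S,\qquad d\notin\mathbb PD-\mathbb PS.\tag{3.1}$$

If $V$ has infinite codimension, apply Theorem 2.5 in $Y/V$ to obtain a set $S_0$. Take $S=\pi^{-1}S_0$, and any $d$ with $-\pi d\notin\mathbb PS_0$.

If $V$ has finite codimension then $\operatorname{ri}D=\emptyset$, so by Baire's theorem there exists $d\in V\setminus\mathbb PD$. Let $E$ be a finite-dimensional complement of $V$, and take $S=E-D$. Then $\mathbb PS=E-\mathbb PD$ is dense, and $\mathbb PD-\mathbb PS=\mathbb PD+E$ does not contain $d$. This proves the claim.

Let $p$ be the gauge of $S$, and define

$$C=\{(y,s,t)\mid p(y)\le s,\ t\le\gamma\},\qquad A(y,s,t)=y+td,\qquad f(y,s,t)=-t.$$

The set $C$ is closed and convex, and $A$ is onto. For $\hat x=(0,1,0)$ we have $A\hat x=0$ and $\mathbb P(C-\hat x)\supset\mathbb PS\times\mathbb R^2$. Thus (CQ) holds.

A feasible point with $t>0$ would give $td\in D-\mathbb PS$, contrary to (3.1). So (P) has value $0$.

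A nonzero $\lambda\in Y^*$ is unbounded above on the dense cone $\mathbb PS$. Testing with the points $(y,p(y),0)$, for $y\in\mathbb PS$, shows that the dual objective at $\lambda$ is $-\infty$. At $\lambda=0$ it is $-\gamma$. The gap is therefore $\gamma$, and (iii) fails. □

Taking $D$ to be a single point answers the question that preceded Example 4.10 of BL, for every Fréchet range space.

**Corollary 3.2.** *Let $Y$ be a Fréchet space and $b\in Y$. Then* (CQ) *guarantees equal primal and dual values for all problems $\inf\{f(x)\mid Ax=b,\ x\in C\}$ if and only if $Y$ is finite-dimensional.* □

When $b=0$ and $\gamma=\infty$, the set $C$ above is a cone. The counterexample is then a conic linear program.

The situation is quite different if we require symmetry at the feasible point. Consider

$$\text{(SCQ)}\qquad A\text{ is onto, and }A\hat x=b\text{ for some }\hat x\text{ such that }(C-\hat x)\cap(\hat x-C)\text{ has dense span.}$$

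For the positive cone of a normed lattice, this condition on $\hat x$ is equivalent to $\hat x\in\operatorname{qi}C$ (BL, Theorem 3.9).

**Proposition 3.3.** *For a Banach space $Y$ the following are equivalent.*

(i) *$Y$ has no infinite-dimensional separable quotient.*

(ii) *Whenever $X$ is a Banach space, $f:X\to\mathbb R$ is continuous and convex, $C$ is closed, $D=\{b\}$ and* (SCQ) *holds, the values of* (P) *and* (DP) *are equal, with dual attainment.*

**Proof.** Saxon and Wilansky (1977) showed that (i) holds exactly when every dense subspace of $Y$ is barrelled. Assume (i), and translate so that $\hat x=0$. Let $U$ be the intersection of $C\cap(-C)$ with a closed ball about $0$ on which $f$ is bounded above.

The set $\operatorname{cl}AU$ is a barrel in its span, which is dense, so it is a neighbourhood of $0$ in $Y$. By the usual proof of the open mapping theorem, so is $AU$. The value function is thus bounded above near $0$, and (ii) follows as in Theorem 3.1.

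If (i) fails, the second construction in the proof of Theorem 2.5 gives a symmetric set $S$. The counterexample in Theorem 3.1 then satisfies (SCQ). □

By OpenAI (2026), the existence of an infinite-dimensional Banach space satisfying (ii) is undecidable, provided a measurable cardinal is consistent. Corollary 3.2 needs no such proviso.

## 4. Stable selectors

We turn to the existence of quasi relative interior points. We shall need to choose points from compact sets in such a way that the choice settles down along uncountable decreasing chains.

**Definition 4.1.** Let $K$ be a compact Hausdorff space. A *stable selector* on $K$ assigns to each nonempty closed $F\subset K$ a point $s(F)\in F$, with the following property. If $\theta$ is a regular uncountable cardinal and $(F_j)_{j<\theta}$ is a decreasing family of nonempty closed sets, then $s(F_j)=s(\bigcap_iF_i)$ for all sufficiently large $j$.

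Recall that $K$ is *fragmentable* if there is a metric on the set $K$ such that each nonempty subset has nonempty relatively open subsets of arbitrarily small diameter. The construction below is in the spirit of the slicings of Ghoussoub, Maurey and Schachermayer (1992).

**Proposition 4.2.** *Every compact space which is fragmentable or perfectly normal has a stable selector.*

**Proof.** A perfectly normal compact space is hereditarily Lindelöf. The families in Definition 4.1 are then eventually constant, and any selector is stable.

Suppose $K$ is fragmentable. For each $n\geq 1$, remove small relatively open sets one at a time. This gives a decreasing transfinite sequence of closed sets $K^n_\beta$ which starts at $K$, ends at $\emptyset$, is continuous at limit ordinals, and satisfies $\operatorname{diam}(K^n_\beta\setminus K^n_{\beta+1})\le1/n$.

Given a nonempty closed set $F$, put $F^0=F$. By compactness there is a largest $\beta$ for which $F^{n-1}$ meets $K^n_\beta$. Put $F^n=F^{n-1}\cap K^n_\beta$. The sets $F^n$ are compact and decreasing, and $\operatorname{diam}F^n\le1/n$. Let $s(F)$ be their unique common point.

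Now suppose $F=\bigcap_jF_j$. We claim that for each $n$ the sets $F_j^n$ are eventually decreasing in $j$, with intersection $F^n$. Assume this for $n-1$, and let $\beta$ be as above. For large $j$ the set $F^{n-1}_j$ contains $F^{n-1}$, so it meets $K^n_\beta$. By compactness, for large $j$ it misses $K^n_{\beta+1}$. Thus $F_j^n=F_j^{n-1}\cap K^n_\beta$ for large $j$, which proves the claim.

Since $\theta$ has uncountable cofinality, for large $j$ we have $s(F)\in F_j^n$ for every $n$. Hence $s(F_j)=s(F)$. □

**Proposition 4.3.** *Let $g:K\to L$ be a continuous map between compact spaces. If $L$ and all nonempty fibres of $g$ have stable selectors, then so does $K$. In particular, if $K$ has a stable selector then so does $K\times K$.*

**Proof.** Given $F$, select a point $y$ from $g(F)$, and then select from $F\cap g^{-1}(y)$. By compactness $g(\bigcap_jF_j)=\bigcap_jg(F_j)$. So along a chain the first choice is eventually that of the intersection, and from then on the same is eventually true of the second. □

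## 5. Sets with empty quasi relative interior

The next theorem produces biorthogonal systems whose functionals are differences of point evaluations. These are the bidiscrete systems of Džamonja and Juhász (2011). We write $w(K)$ for the weight of $K$.

**Theorem 5.1.** *Let $\kappa$ be an infinite cardinal, and let $K$ be a compact space with a stable selector and $w(K)>\kappa^{++}$. Suppose $\mathcal X\subset C(K)$ separates the points of $K$. Then there exist $z_\alpha\in\mathcal X$ and $(a_\alpha,b_\alpha)\in K^2$, for $\alpha<\kappa^+$, such that*

$$z_\beta(a_\alpha)=z_\beta(b_\alpha)\quad\text{if and only if}\quad\alpha\ne\beta.$$

**Proof.** Put $\mu=\kappa^{++}$, and let $s$ be a stable selector on $K^2$. For $W\subset\mathcal X$ define the closed set

$$E(W)=\{(a,b)\in K^2\mid z(a)=z(b)\text{ for all }z\in W\},$$

and write $E(z)$ for $E(\{z\})$.

Fix a sufficiently large regular cardinal $\chi$. Construct an increasing chain $(N_j)_{j<\kappa^+}$ of elementary submodels of $H(\chi)$, each of size $\mu$, together with functions $x_j\in\mathcal X$. We require that $N_0$ contains $K$, $\mathcal X$, $s$ and all ordinals up to and including $\mu$, that $(N_i,x_i)_{i<j}\in N_j$, and that

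$$E(\mathcal X\cap N_j)\not\subset E(x_j).\tag{5.1}$$

A suitable $x_j$ exists, since otherwise $\mathcal X\cap N_j$ would separate points and we would have $w(K)\le\mu$. Put

$$N=\bigcup_jN_j,\qquad M_j=\{x_i\mid i<j\}\in N_j,\qquad M=\bigcup_jM_j.$$

We record three facts.

(a) *An element of $N_j$ of size at most $\mu$ is a subset of $N_j$.* This holds because $\mu+1\subset N_j$.

(b) *Each subset of $N$ of size at most $\kappa$ is contained in an element of $N$ of size at most $\kappa$.* Such a subset lies in some $N_i$. A set of size $\kappa^{++}$ has a family of $\kappa^{++}$ subsets of size $\kappa$ which is cofinal among all such subsets. By elementarity there is such a family for $N_i$ in $N_{i+1}$, and (a) applies.

(c) *If a closed set $F\in N$ meets $E(M)$, then $F\cap E(M)$ has a point in $N$.* Indeed, $s(F\cap E(M))=s(F\cap E(M_j))$ for large $j$, and the right-hand side belongs to $N$.

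We now choose $z_\alpha\in\mathcal X\cap N$ and $u_\alpha=(a_\alpha,b_\alpha)\in E(M)\cap N$ by recursion. At stage $\alpha$, use (b) to find $R\in N$ of size at most $\kappa$ containing all earlier $z_\beta$ and $u_\beta$. Since $|R|\le\kappa$, the set $P=R\cap E(M)$ equals $R\cap E(M_j)$ for large $j$. Hence $P\in N$, and the set

$$W=\{z\in\mathcal X\mid P\subset E(z)\}$$

belongs to some $N_k$. Notice that $M\subset W$.

No subset $W_0\subset W$ of size at most $\mu$ satisfies $E(W_0)=E(W)$. Otherwise we could take $W_0\in N_k$, and then (a) would give

$$E(\mathcal X\cap N_k)\subset E(W_0)=E(W)\subset E(x_k),$$

contrary to (5.1). There is therefore a sequence $(w_\xi)_{\xi<\mu}$ in $W$ for which the sets $G_\xi=E(\{w_\eta\mid\eta<\xi\})$ are strictly decreasing. By elementarity we may take this sequence in $N_k$, so that each $w_\xi$ lies in $N$.

Let $Z=M\cup(R\cap\mathcal X)$, a set of size at most $\kappa^+$. We claim that $E(Z)\not\subset E(w_\xi)$ for some $\xi$. If not, each $w_\xi$ is constant on the fibres of the evaluation map $K\to\mathbb R^Z$. The images of the sets $G_\xi$ in $\mathbb R^Z\times\mathbb R^Z$ then form a strictly decreasing sequence of $\mu$ compact sets. This is impossible in a space of weight at most $\kappa^+$.

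Put $z_\alpha=w_\xi$ for such a $\xi$. For some positive integer $m$, the closed set

$$F=\{(a,b)\in E(R\cap\mathcal X)\mid |z_\alpha(a)-z_\alpha(b)|\ge1/m\}$$

meets $E(M)$. Since $F\in N$, by (c) we can choose $u_\alpha\in F\cap E(M)\cap N$.

Then $u_\alpha\notin E(z_\alpha)$. For $\beta<\alpha$ we have $u_\alpha\in E(z_\beta)$, because $z_\beta\in R$. We also have $u_\beta\in E(z_\alpha)$, because $u_\beta\in P$ and $z_\alpha\in W$. This completes the recursion. □

Theorem 2.19 of BL gives quasi relative interior points both in a separable Fréchet space and in the weak\* dual of a separable normed space. Under our hypothesis both conclusions fail.

**Corollary 5.2.** *Let $X$ be a Fréchet space. Suppose $X^*$ contains a weak\* compact set $K$ which has a stable selector and weight at least $\aleph_3$. Then:*

(i) *$X$ has an uncountable biorthogonal system;*

(ii) *$X$ contains a nonempty closed convex cone with empty quasi relative interior;*

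(iii) *$X^*$ contains a nonempty weak\* compact convex set with empty weak\* quasi relative interior.*

**Proof.** Apply Theorem 5.1 with $\kappa=\aleph_0$ to the restrictions to $K$ of the elements of $X$. Put $\phi_\alpha=a_\alpha-b_\alpha$, and scale $z_\alpha$ so that $\phi_\alpha(z_\beta)=\delta_{\alpha\beta}$. This proves (i).

For (ii) we use the standard construction. Let $C$ be the closed convex cone generated by the $z_\alpha$. Each $\phi_\beta$ is nonnegative and nonconstant on $C$. Any $x\in C$ lies in the closed span of countably many $z_\alpha$, so $\phi_\beta(x)=0$ for some $\beta$. Hence $x\notin\operatorname{qri}C$.

For (iii), let $H$ be the weak\* closed convex hull of the $\phi_\alpha$. It is compact, since $K-K$ is equicontinuous. For $\phi\in H$ the numbers $\phi(z_\beta)$ are nonnegative, and their finite sums are at most $1$. So $\phi(z_\beta)=0$ for some $\beta$. As $z_\beta$ is nonnegative and nonconstant on $H$, it follows that $\phi\notin\operatorname{qri}H$. □

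**Corollary 5.3.** *Let $X$ be a Banach space whose dual ball is weak\* fragmentable. If $\operatorname{dens}X>\kappa^{++}$, for an infinite cardinal $\kappa$, then $X$ has a biorthogonal system of size $\kappa^+$. In particular, if $\operatorname{dens}X\ge\aleph_3$ then all the conclusions of Corollary 5.2 hold.*

**Proof.** The weak\* weight of the dual ball is $\operatorname{dens}X$. Apply Proposition 4.2, Theorem 5.1 and Corollary 5.2. □

**Notes.** (a) Corollary 5.3 applies to every space with an equivalent Gateaux smooth norm (Ribarska, 1992), and to every Asplund space (see Fabian, 1997). It assumes nothing about the size of the continuum.

(b) For biorthogonal systems the cardinal $\aleph_3$ cannot be lowered. Brech and Koszmider (2011) constructed, consistently, an Asplund space of density $\aleph_2$ with no uncountable biorthogonal system.

(c) The selector is used only in step (c) of the proof of Theorem 5.1. We do not know whether that hypothesis can be removed.
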